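\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\rmd}{\mathrm d}
\newcommand{\lk}{\operatorname{lk}}

\title{A Sharp Identifiability Threshold for Unlabeled Finite Mixtures\\ under Unknown Marginal Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of $m$ latent components from unlabeled mixtures whose unknown mixing matrix has full column rank. Kanamori, Hirose and Yamamoto showed that one independent coordinate pair identifies a component, provided that a subset-rank condition and a no-cancellation condition hold. We remove both conditions for generic univariate marginals, while the dependence within each component stays arbitrary. Let $c(q)$ count the scalar constraints in all the marginal independence statements that a density $q$ satisfies. We prove that every affine combination of $j\ge2$ components has $c\le j-1$. Hence every component with $c\ge m$ is identifiable, even when the components satisfy different and unknown statements. For finite alphabets we determine exactly which assignments of statements to components are generically identifiable: the threshold is $c\ge m$, apart from one explicit family with $c=m-1$. On $\R^d$, one independent pair per component suffices for arbitrary component shapes and almost all locations. Finally, we give an estimator of the mixing matrix that attains the rate $n^{-1/2}$ without knowing the statements.
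\end{abstract}

\section{Introduction}

In weak supervision, data often come from several populations that contain the same classes in different and unknown proportions \cite{BS,KBS}. If the proportions vary enough, each class distribution is an affine combination of the observed ones. The difficulty is to tell the class distributions apart from all the other affine combinations.

Kanamori, Hirose and Yamamoto \cite{KHY} proposed marginal independence for this purpose. Their main theorem says that an affine combination that is independent on a coordinate pair must be a component. It has two hypotheses on the components. The \emph{subset-rank condition} concerns those that are independent on the pair. The \emph{no-cancellation condition} states that no combination involving any other component is independent on the pair. The second hypothesis is thus a part of the desired conclusion. Moreover, each pair must identify its components alone. A pair of binary coordinates gives one equation in $m-1$ unknown weights, and this is generically too few once $m\ge3$.

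Our first result replaces both hypotheses by a count. We allow all statements of the form ``the coordinates in $A$ are independent of those in $B$'', and we let $c(q)$ be the total number of constraints in the statements that hold for $q$. Fix the dependence within each component in any way. We show that, for almost all univariate marginals, every affine combination $q$ of $j\ge2$ components satisfies $c(q)\le j-1$. Every component with $c\ge m$ is therefore identifiable. For binary data, for example, it is enough that each component has some $m$ independent pairs. The pairs may be unknown and may differ between components.

Our second result shows that this count is the right one. For finite alphabets we give a necessary and sufficient condition for generic identifiability, valid for every assignment of statements to components. We then treat densities on $\R^d$, where generic locations alone rule out cancellation, and we construct an estimator with the parametric rate. These are almost-everywhere results. They do not decide whether one given family is exceptional, and exceptional families do exist.

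Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:affine} states the counting theorem, Section~\ref{sec:recovery} applies it to observed mixtures, and Section~\ref{sec:estimation} treats estimation. Section~\ref{sec:conclusion} lists open questions. The notation and all proofs are in the appendices.

\section{Related Work}\label{sec:related}

\paragraph{Unlabeled mixtures and independence.}
Decontamination methods usually rely on irreducibility \cite{BS,KBS}. Hirose et al.~\cite{HNK} used within-class independence instead, for two classes. The closest work is \cite{KHY}, whose model we adopt and whose Theorem~2 and Corollary~1 we set out to improve. Proposition~1 of that paper shows that no-cancellation is generic for one sufficiently large table. It varies the dependent components and assumes transversality. We use the same kind of dimension count, but we vary only the univariate marginals, pool all statements, and prove the transversality that is needed.

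\paragraph{Rank conditions for product tensors.}
Kruskal's theorem \cite{Kr} underlies many identifiability results for latent class models \cite{AMR}. Conditions on the ranks of all subsets appear in the work of Domanov and De Lathauwer \cite{DD} and of Lovitz and Petrov \cite{LP}. Sivan \cite{Si} recently gave a polynomial-time decomposition algorithm under the latter condition. Such criteria can certify a given family, which ours cannot. However, they need all components to factor over a common set of coordinate blocks. Our components need not share any independence statement.

\paragraph{Trisecant lemmas.}
The span of $m$ general points of an irreducible nondegenerate variety of codimension at least $m$ meets the variety in no other point \cite[Proposition~2.6]{CC}. Some of the points may instead be general in the ambient space; see \cite{JLV}, which also gives algorithms. Ranestad et al.~\cite{RSW} analyze codimension $m-1$ over the reals. These results give the threshold $c\ge m$ when the constrained components are general members of one common model and candidates are tested against that model. In our setting the components lie in different models, candidates are tested against all models, and the dependence parameters need not be general.

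\paragraph{Algebraic models of marginal independence.}
Discrete marginal independence models were parametrized in increasing generality in \cite{DR,BPS,PS}. Our count $c$ is the codimension of such a model. From Sturmfels and Zwiernik \cite{SZ} we take cumulant coordinates and the group action that moves only first-order cumulants. One step of our proof, which exposes the variables in a fixed order, is modeled on the construction of orthogonal representations of graphs in \cite{LSS}. Our subject is the different question of how these models meet the affine hull of the components.

\section{Affine Identifiability under Arbitrary Dependence}\label{sec:affine}

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ carry a product of $\sigma$-finite measures. Put $N_k=\dim L_1(\mathcal X_k)$ and assume $2\le N_k\le\infty$. For a finite alphabet, $N_k$ is its size. Let $\mathcal S$ be the set of integrable functions on $\mathcal X$ with integral one, and let $\mathcal P\subset\mathcal S$ be the probability densities. For $m\ge2$ components $p_1,\dots,p_m$, write
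\[
 p_{\bm\beta}=\sum_{i\in[m]}\beta_ip_i,\qquad
 \mathcal M=\Bigl\{p_{\bm\beta}\Bigm|\bm\beta\in\R^m,\ \sum_i\beta_i=1\Bigr\}.
\]
The number of nonzero entries of $\bm\beta$ is $\|\bm\beta\|_0$.

\subsection{Counting Independence Constraints}

Let $q_A$ denote the marginal of $q\in\mathcal S$ on $A\subset[d]$. For disjoint nonempty $A$ and $B$, we say that $q$ satisfies $A\perp B$ if $q_{A\cup B}=q_Aq_B$. A \emph{pattern} is a set $\K$ of such statements.

\begin{definition}
Let $\D(\K)$ consist of the sets $S$ such that, for some statement $A\perp B$ in $\K$, $S$ is contained in $A\cup B$ and meets both $A$ and $B$. Define
\[
 c(\K)=\sum_{S\in\D(\K)}\ \prod_{k\in S}(N_k-1).
\]
For $q\in\mathcal S$, let $\K(q)$ be the set of all statements that $q$ satisfies, and put $c(q)=c(\K(q))$.
\end{definition}

One independent pair $(s,t)$ gives $c=(N_s-1)(N_t-1)$, which is infinite for continuous coordinates. A pattern of $e$ binary pairs gives $c=e$. Mutual independence of $d$ binary coordinates gives $c=2^d-d-1$.

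We next describe how the univariate marginals are varied. For each $k$, fix an integer $h_k$ with $\min\{m,N_k-1\}\le h_k\le N_k-1$, and fix linearly independent functions $g_{k1},\dots,g_{kh_k}\in L_1(\mathcal X_k)$ with integral zero. Let $V=\{(k,a)\mid k\in[d],\,a\in[h_k]\}$. For $\tau\in\R^V$ define
\[
 (J_{ka}q)(\bm x)=g_{ka}(x_k)\int q(\bm x)\,\rmd x_k,\qquad
 T_\tau=\prod_{k=1}^d\Bigl(\mathrm{Id}+\sum_{a=1}^{h_k}\tau_{ka}J_{ka}\Bigr).
\]
The map $T_\tau$ adds $\sum_a\tau_{ka}g_{ka}$ to the $k$th marginal. It acts on each coordinate separately, commutes with taking marginals, and has inverse $T_{-\tau}$. Hence $\K(T_\tau q)=\K(q)$. It also fixes each difference $q_{\{s,t\}}-q_sq_t$ and all the mixed cumulants defined below. This is the sense in which the dependence is held fixed. For finite alphabets and $h_k=N_k-1$, the tables $T_\tau q$ realize every choice of univariate marginals exactly once.

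\begin{theorem}\label{thm:count}
Let $p_1^0,\dots,p_m^0\in\mathcal S$ be arbitrary, and put $p_i=T_{\tau_i}p_i^0$. For Lebesgue-almost every $\bm\tau=(\tau_1,\dots,\tau_m)$,
\begin{equation}\label{eq:count}
 c(p_{\bm\beta})\le\|\bm\beta\|_0-1
 \qquad\text{whenever }\sum_i\beta_i=1\text{ and }\|\bm\beta\|_0\ge2 .
\end{equation}
In particular, an affine combination with $c(p_{\bm\beta})\ge m$ has $\bm\beta=\bm e_i$ for some $i$.
\end{theorem}

Appendix~\ref{app:affine} contains the proof. The $p_i^0$ may be linearly dependent, or even equal.

\begin{remark}[Nonnegativity]
The theorem applies to small random perturbations of any probability densities. Choose linearly independent probability densities $\nu_{k0},\dots,\nu_{kh_k}$ on $\mathcal X_k$ and put $g_{ka}=\nu_{ka}-\nu_{k0}$. In component $i$, independently for each $k$, redraw $x_k$ with probability $\varepsilon\in(0,1)$ from $\nu_{k0}+\sum_aw_{ika}g_{ka}$. The result is $T_{\varepsilon w_i}$ applied to a density that does not depend on $w_i$. It keeps the independence statements of the original component and is within $d\varepsilon$ of it in total variation. If the vectors $w_{ik}$ are independent and uniform on their simplices, then \eqref{eq:count} holds with probability one.
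\end{remark}

\begin{remark}[The exceptional set]
No condition on the univariate marginals alone can replace ``almost every''. Let $d=2$ and take any positive marginals $a_1,a_2$ and $b_1,b_2$ on finite alphabets. For small $\varepsilon>0$, put $p_1=a_1b_1$ and $p_2=a_2b_2-\varepsilon(a_1-a_2)(b_1-b_2)$. Then $\varepsilon p_1+(1-\varepsilon)p_2$ is a product. So the exceptional set has to vary with the dependence.
\end{remark}

\subsection{Cumulant Coordinates}

Choose bounded functions $f_{ka}$ on $\mathcal X_k$ with $\int f_{ka}g_{kb}\,\rmd x_k=\delta_{ab}$. They exist because the $g_{kb}$ are linearly independent. Let $\mathcal R$ be the real polynomial algebra in variables $z_v$, $v\in V$, modulo the relations $z_{ka}z_{kb}=0$ for all $k,a,b$, including $a=b$.

A \emph{monomial} is a set $\alpha\subset V$ with at most one element from each coordinate. The products $z^\alpha=\prod_{v\in\alpha}z_v$ form a basis of $\mathcal R$. We write $[\alpha]y$ for the coefficient of $z^\alpha$ in $y$, and $\pi_Zy=([\alpha]y)_{\alpha\in Z}$. Let $\mathcal R_1$ be the set of elements with constant term one. These elements are invertible, and their logarithms are finite series. Define
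\[
 M(q)=\int q(\bm x)\prod_{k=1}^d\Bigl(1+\sum_af_{ka}(x_k)z_{ka}\Bigr)\rmd\bm x,\qquad
 \kappa_\alpha(y)=[\alpha]\log y,\qquad \kappa_Z(y)=\pi_Z\log y .
\]
The \emph{mixed cumulants} of $q\in\mathcal S$ are the numbers $\kappa_\alpha(M(q))$ with $|\alpha|\ge2$. A pattern $\K$ forces them to vanish on the family $Z(\K)$ of monomials whose set of coordinates lies in $\D(\K)$. The proof of Theorem~\ref{thm:count} uses one property of this family.

\begin{definition}
A family $Z$ of monomials is \emph{admissible} if each $\alpha\in Z$ can be split into two nonempty parts so that every subset of $\alpha$ meeting both parts belongs to $Z$.
\end{definition}

\begin{remark}
The bound \eqref{eq:count} does not follow from counting equations and unknowns. The midpoint of any two product densities has all mixed cumulants of odd order equal to zero, because $\log\cosh$ is even. Thus one free weight can solve exponentially many cumulant equations. We show that this cannot happen generically for an admissible family.
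\end{remark}

\section{Recovery of Components and Mixing Weights}\label{sec:recovery}

We observe $\bm U=\Theta\bm p$, where $\bm p=(p_1,\dots,p_m)^T$ and $\Theta\in[0,1]^{L\times m}$ is an unknown matrix whose rows sum to one. Let $\mathcal U$ be the affine hull of $U_1,\dots,U_L$.

\subsection{Recovery with Unknown Patterns}

We first recall the hypotheses of \cite[Theorem~2]{KHY}. Let $R_{st}$ index the components that are independent on $(s,t)$. Let $\delta_k(I)$ be the dimension of the span of the $k$th marginals of the components in $I$. The subset-rank condition is $\delta_s(I)+\delta_t(I)>|I|+1$ for all $I\subset R_{st}$ with $|I|\ge2$. The no-cancellation condition says that $p_{\bm\beta}\in\mathcal M$ is dependent on $(s,t)$ whenever $\beta_i\ne0$ for some $i\notin R_{st}$. Neither is assumed below.

\begin{corollary}\label{cor:recovery}
Let $\bm\tau$ lie outside the null set of Theorem~\ref{thm:count}, and let $\Theta$ have full column rank. Then
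\[
 \{q\in\mathcal U\mid c(q)\ge m\}=\{p_i\mid c(p_i)\ge m\}.
\]
Suppose further that $c(p_i)\ge m$ for all $i$. Then $m=\dim\operatorname{span}\{U_\ell\}$. Moreover, every representation $\bm U=\Theta'\bm p'$ by $m$ components with $c(p_i')\ge m$ agrees with $(\Theta,\bm p)$ up to a permutation.
\end{corollary}

The competing components need not be generic, and their patterns are free. If all $N_k$ are infinite, then $c(q)\ge m$ just says that $q$ has an independent pair. In that case we obtain the conclusion of \cite[Corollary~1]{KHY} without its two hypotheses on the components. All proofs for this section are in Appendix~\ref{app:recovery}.

\begin{remark}
The rank assumption on $\Theta$ cannot be dropped in general. Suppose that the components are positive finite tables and that no statement involves all $d$ coordinates. If $\Theta\bm\gamma=0$, then adding $\varepsilon\gamma_i\prod_kg_{k1}(x_k)$ to each $p_i$ preserves the statements and the mixtures.
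\end{remark}

\subsection{The Exact Threshold for Finite Alphabets}

Let all $N_k$ be finite, let $L\ge m$, and fix patterns $\K_1,\dots,\K_m$. The positive probability tables satisfying $\K_i$ form a manifold of codimension $c(\K_i)$ in $\mathcal S$; see Lemma~\ref{lem:cumulant}. A \emph{parameter} consists of one such table $p_i$ for each $i$ and a mixing matrix $\Theta$ with positive entries. It is \emph{identifiable} if every representation $\Theta\bm p=\Theta'\bm p'$, with $\Theta'$ a mixing matrix and $p_i'\in\mathcal P$ satisfying $\K_i$, agrees with it up to a permutation.

\begin{theorem}\label{thm:exact}
Almost every parameter is identifiable if and only if, for each $i\in[m]$, one of the following holds:
\begin{enumerate}
\item[(a)] $c(\K_i)\ge m$;
\item[(b)] $c(\K_i)=m-1$, there is a binary coordinate $s$ such that $\{s\}$ is one side of every statement in $\K_i$, and $\D(\K_i)\subset\D(\K_j)$ for all $j$.
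\end{enumerate}
If $c(\K_i)\le m-2$ for some $i$, then almost no parameter is identifiable.
\end{theorem}

Corollary~\ref{cor:recovery} reaches the threshold (a) without knowing the patterns. Knowing them therefore improves the threshold only in case (b).

\begin{remark}
Suppose that all coordinates are binary and that each pattern consists of pairs. The subset-rank condition forces $|R_{st}|\le2$, and a single pair generically identifies nothing when $m\ge3$. For $m\ge3$, Theorem~\ref{thm:exact} instead asks for $m$ pairs per component, or for $m-1$ pairs that pass through one coordinate and are shared by all components. So $m$ can be as large as $\binom d2$. With statements of higher order it can be as large as $2^d-d-1$.
\end{remark}

\subsection{Arbitrary Shapes with Generic Locations}

On Euclidean space, translation is another natural way to move the marginals without changing the dependence. It uses only $d$ parameters per component.

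\begin{theorem}\label{thm:location}
Let $p_1^0,\dots,p_m^0$ be arbitrary probability densities on $\R^d$, and put $p_i=p_i^0(\cdot-\xi_i)$. For almost every $(\xi_1,\dots,\xi_m)\in\R^{md}$, no $p_{\bm\beta}\in\mathcal M$ with $\|\bm\beta\|_0\ge2$ is independent on any coordinate pair. The conclusions of Corollary~\ref{cor:recovery} then hold for every $\Theta$ of full column rank.
\end{theorem}

No moments, smoothness or linear independence of the shapes are assumed.

\section{Estimation with Pooled Constraints}\label{sec:estimation}

Let $L=m$ and let $\Theta$ be invertible. As in \cite{KHY}, we estimate the vectors $\bm r_i=(\Theta^T)^{-1}\bm e_i$ within
\[
 \Delta_{\bar r}=\{\bm r\in\R^m\mid \bm 1^T\bm r=1,\ \|\bm r\|_1\le\bar r\},\qquad \bar r\ge\max_i\|\bm r_i\|_1 .
\]
Since the patterns are unknown, our criterion minimizes over them:
\[
 D(\bm r)=\min_{Z\text{ admissible},\ |Z|=m}\ \Bigl\|\kappa_Z\Bigl(\sum_\ell r_\ell M(U_\ell)\Bigr)\Bigr\|_2 .
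\]
Given $n$ independent observations from each mixture, replace $M(U_\ell)$ by the corresponding sample average to obtain $\widehat D$. Choose $\widehat{\bm r}_1,\dots,\widehat{\bm r}_m\in\Delta_{\bar r}$ to minimize $\max_i\widehat D(\widehat{\bm r}_i)$, subject to $\|\widehat{\bm r}_i-\widehat{\bm r}_j\|_1\ge2$ for $i\ne j$. Let $\widehat\Theta$ be the inverse of the matrix with rows $\widehat{\bm r}_i^T$, when it exists.

\begin{theorem}\label{thm:estimation}
In the setting of Theorem~\ref{thm:count}, the following holds for $\bm\tau$ outside a null set. Suppose that $p_i\in\mathcal P$ and $c(p_i)\ge m$ for all $i$. Then there is $\gamma>0$ such that
\begin{equation}\label{eq:growth}
 D(\bm r)\ge\gamma\min_i\|\bm r-\bm r_i\|_1\qquad\text{for all }\bm r\in\Delta_{\bar r}.
\end{equation}
There is also a constant $C$, independent of $n$ and of $\delta\in(0,1)$, with the following property. If $n\ge C\log(2/\delta)$, then with probability at least $1-\delta$, after relabeling,
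\[
 \max_i\|\widehat{\bm r}_i-\bm r_i\|_1+\|\widehat\Theta-\Theta\|_F\le C\sqrt{\frac{\log(2/\delta)}{n}} .
\]
\end{theorem}

See Appendix~\ref{app:estimation} for the proof. The recovery guarantees in \cite[Theorems~4--6]{KHY} assume a positive definite Hessian. For our criterion, the corresponding growth bound \eqref{eq:growth} is part of the conclusion. The constants depend on the model, and we make no claim about running time.

\section{Concluding Remarks}\label{sec:conclusion}

For generic univariate marginals, identifiability from marginal independence is governed by the number of constraints that each component satisfies. The constraints can be spread over many statements, and the remaining dependence plays no role. For finite alphabets, Theorem~\ref{thm:exact} settles generic identifiability for all patterns.

It remains open to bound the constant $\gamma$ under random perturbations, to minimize the pooled criterion efficiently, and to extend the count to conditional independence. We have not evaluated the estimator numerically.

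\appendix

\section{Notation}

\begin{center}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$m,L,d$ & Numbers of components, mixtures and coordinates\\
$N_k$, $N$ & Alphabet size of coordinate $k$, and $\prod_kN_k$\\
$\K$, $c(\K)$, $Z(\K)$ & A pattern, its constraint count and its monomials\\
$V$, $T_\tau$ & Directions in which the marginals vary, and the map that varies them\\
$\mathcal R$, $\mathcal R_1$ & The truncated algebra, and its elements with constant term one\\
$M(q)$, $\kappa_\alpha$ & Moment polynomial and cumulants\\
$[\alpha]y$, $\pi_Zy$ & One coefficient of $y$, and the coefficients indexed by $Z$\\
\hline
\end{tabular}
\end{center}

We abbreviate $\gamma\cup\{v\}$ to $\gamma\cup v$, and $\sum_v\tau_vz_v$ to $\tau\cdot z$. A family $\Gamma$ of monomials is \emph{closed} if it contains all subsets of its members. In that case $\ker\pi_\Gamma$ is an ideal, and we identify $\R^\Gamma$ with the quotient algebra $\mathcal R_\Gamma$. Except in the proof of Theorem~\ref{thm:location}, the exceptional sets below are semialgebraic and hence measurable.

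\section{Proofs for Section~\ref{sec:affine}}\label{app:affine}

\subsection{Auxiliary Lemmas}

For binary tables, the description of the group action and of independence in the first lemma is that of \cite[Section~3]{SZ}.

\begin{lemma}\label{lem:cumulant}
\begin{enumerate}
\item[(a)] $M(T_\tau q)=e^{\tau\cdot z}M(q)$. Thus $T_\tau$ adds $\tau$ to the first-order cumulants and fixes the mixed ones.
\item[(b)] $Z(\K)$ is admissible and $|Z(\K)|\ge\min\{c(\K),m\}$. If $q$ satisfies $\K$, then $\kappa_{Z(\K)}(M(q))=0$.
\item[(c)] Let all $N_k$ be finite and $h_k=N_k-1$. Then the cumulants are global smooth coordinates on $\mathcal S$, and $|Z(\K)|=c(\K)$. Moreover, $q$ satisfies $\K$ if and only if $\kappa_{Z(\K)}(M(q))=0$.
\item[(d)] An admissible family has admissible subfamilies of every smaller size.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In $M(J_{ka}q)$, the $k$th factor integrates against $g_{ka}$ to $z_{ka}$. Multiplying that factor by $z_{ka}$ also gives $z_{ka}$. Hence $M(J_{ka}q)=z_{ka}M(q)$. Finally, $\prod_k(1+\sum_a\tau_{ka}z_{ka})=e^{\tau\cdot z}$.

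(b) Split a monomial according to a statement $A\perp B$ that places it in $Z(\K)$. This proves admissibility. We have $|Z(\K)|=\sum_{S\in\D(\K)}\prod_{k\in S}h_k$. Either some $h_k$ in this sum is at least $m$, or all of them equal $N_k-1$. This gives the size bound.

Let $y|_A$ be obtained from $y=M(q)$ by setting the variables of coordinates outside $A$ to zero. This operation is an algebra homomorphism. The statement $A\perp B$ gives $y|_{A\cup B}=y|_A\,y|_B$. On taking logarithms, this identity is equivalent to the vanishing of $\kappa_\alpha(y)$ for all $\alpha\in Z(\{A\perp B\})$.

(c) The functions $1,f_{k1},\dots,f_{kh_k}$ now form a basis of the functions on $\mathcal X_k$. So $M$ is an affine bijection from $\mathcal S$ to $\mathcal R_1$, and the same holds for each marginal. Thus $y|_{A\cup B}=y|_A\,y|_B$ implies $A\perp B$. The maps $\log$ and $\exp$ are mutually inverse polynomial maps.

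(d) Repeatedly delete a member that is maximal under inclusion.
\end{proof}

\begin{lemma}\label{lem:span}
Let $\Gamma$ be any family of monomials. Let $b_1,\dots,b_l\in\R^\Gamma$ be linearly independent, where $l\ge0$, and let $w_1,\dots,w_j\in\mathcal R_1$. The vectors $b_1,\dots,b_l$ and $\pi_\Gamma(e^{\tau_i\cdot z}w_i)$, $i\in[j]$, together have rank $\min\{l+j,|\Gamma|\}$ on an open set of full measure of $(\tau_1,\dots,\tau_j)$.
\end{lemma}

\begin{proof}
We have $e^{\tau\cdot z}=\sum_\alpha\tau^\alpha z^\alpha$, and the functions $\tau^\alpha$ are linearly independent. So the elements $e^{\tau\cdot z}$ span $\mathcal R$, and so do their multiples by an invertible element $w_i$. We can therefore choose the $\tau_i$ in turn so that each new vector raises the rank, until the rank is $|\Gamma|$. Thus some minor of the required size is a nonzero polynomial.
\end{proof}

For $v\in\bigcup Z$, the \emph{link} of $v$ is the closed family
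\[
 \lk_Z(v)=\{\gamma\mid v\notin\gamma,\ \gamma\cup v\subset\alpha\text{ for some }\alpha\in Z\}.
\]
A \emph{star} is a family of monomials of the form $\{\gamma\cup u\mid\emptyset\ne\gamma\in\Gamma\}$, where $\Gamma$ is closed and no member of $\Gamma$ uses the coordinate of $u$. The next lemma is the combinatorial core of the proof.

\begin{lemma}\label{lem:link}
Let $Z\ne\emptyset$ be admissible. Then $|\lk_Z(v)|\le|Z|+1$ for each $v\in\bigcup Z$. If equality holds for all such $v$, then $Z$ is a star.
\end{lemma}

\begin{proof}
We construct an injection $\iota$ from the nonempty members $\gamma$ of $\lk_Z(v)$ into $Z$. If $\gamma\cup v\in Z$, put $\iota(\gamma)=\gamma\cup v$. Otherwise take $\alpha\in Z$ containing $\gamma\cup v$, together with its splitting. Since $\gamma\cup v\notin Z$, this set lies within one part. Pick $u$ in the other part. Then
\begin{equation}\label{eq:link}
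 \sigma\cup u\in Z\qquad\text{for every nonempty }\sigma\subset\gamma\cup v .
\end{equation}
Put $\iota(\gamma)=\gamma\cup u$.

Values of the first kind contain $v$ and are distinct. Values of the second kind do not contain $v$. Suppose that two of the latter coincide, say $\gamma\cup u=\gamma'\cup u'$ with $\gamma\ne\gamma'$. Then $u\ne u'$, so $u\in\gamma'$ and $\gamma'\setminus u\subset\gamma$. Taking $\sigma=(\gamma'\setminus u)\cup v$ in \eqref{eq:link} gives $\gamma'\cup v\in Z$. But $\gamma'$ was of the second kind. So $\iota$ is injective, and the bound follows.

If equality holds at $v$, then $\iota$ is onto. Every $\alpha\in Z$ that misses $v$ is then a value of the second kind, and \eqref{eq:link} gives $\alpha\cup v\in Z$. Suppose that equality holds at all $v$. Adding elements one at a time shows that $W=\bigcup Z$ belongs to $Z$. Each link therefore has size $2^{|W|-1}$, and $|Z|=2^{|W|-1}-1$. If the splitting of $W$ has parts of sizes $a$ and $b$, admissibility gives
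\[
 |Z|\ge(2^a-1)(2^b-1)=2^{|W|-1}-1+2(2^{a-1}-1)(2^{b-1}-1).
\]
Hence one part is a single element, and $Z$ consists exactly of the subsets of $W$ that meet both parts. This is a star.
\end{proof}

\begin{lemma}\label{lem:star}
Let $Z$ be the star given by $u$ and $\Gamma$. For $y_1,\dots,y_m\in\mathcal R_1$, put
\[
 a_i=\pi_\Gamma y_i\in\mathcal R_\Gamma,\qquad \lambda_i=\kappa_{\{u\}}(y_i),\qquad
 H_i=\sum_{\emptyset\ne\gamma\in\Gamma}\kappa_{\gamma\cup u}(y_i)z^\gamma\in\mathcal R_\Gamma .
\]
If $\sum_i\beta_i=1$ and $\kappa_Z(\sum_i\beta_iy_i)=0$, then for some $\lambda\in\R$,
\begin{equation}\label{eq:star}
 \sum_i\beta_i(\lambda_i-\lambda)a_i+\sum_i\beta_ia_iH_i=0 .
\end{equation}
\end{lemma}

\begin{proof}
Write the image of $y\in\mathcal R_1$ in the quotient algebra $\mathcal R_\Gamma[z_u]/(z_u^2)$ as $a+z_ub$. Its logarithm is $\log a+z_ub/a$. Hence $b=a\sum_{\gamma\in\Gamma}\kappa_{\gamma\cup u}(y)z^\gamma$. For $y_i$ this reads $b_i=a_i(\lambda_i+H_i)$. For $y=\sum_i\beta_iy_i$ it reads $\sum_i\beta_ib_i=\lambda\sum_i\beta_ia_i$, with $\lambda=\kappa_{\{u\}}(y)$.
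\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

\begin{proposition}\label{prop:core}
Let $m\ge2$, let $Z$ be admissible with $|Z|=m$, and let $y_i=e^{\tau_i\cdot z}y_i^0$ for arbitrary $y_1^0,\dots,y_m^0\in\mathcal R_1$. Let $B$ be the set of $\bm\beta\in\R^m$ with sum one and no zero entry. For almost every $\bm\tau$, no $\bm\beta\in B$ satisfies $\kappa_Z(\sum_i\beta_iy_i)=0$.
\end{proposition}

\begin{proof}
Write $y=\sum_i\beta_iy_i$ and $\Phi(\bm\tau,\bm\beta)=\kappa_Z(y)$. By Lemma~\ref{lem:link}, one of the following two cases occurs.

\emph{Case 1: some $v^*\in\bigcup Z$ has $|\lk_Z(v^*)|\le m$.}
Order $\bigcup Z$ with $v^*$ last. Let $Z^v$ consist of the members of $Z$ whose largest element is $v$, and let $Z^{\le v}$ consist of those whose largest element is at most $v$. Each $Z^{\le v}$ is admissible. For $Z^v\ne\emptyset$, put $\Gamma_v=\lk_{Z^{\le v}}(v)$. Then $|\Gamma_v|\le m$. For $v=v^*$ this is the assumption. For other $v$ it follows from Lemma~\ref{lem:link}, since $Z^{\le v}$ omits the members containing $v^*$ and so has size at most $m-1$.

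By Lemma~\ref{lem:span}, there is an open set $\Omega$ of full measure on which $\pi_{\Gamma_v}y_1,\dots,\pi_{\Gamma_v}y_m$ span $\mathcal R_{\Gamma_v}$ for each such $v$. Multiplication by $y^{-1}$ is an invertible linear map of $\mathcal R_{\Gamma_v}$. So for every $(\bm\tau,\bm\beta)\in\Omega\times B$, the vectors $\beta_i\pi_{\Gamma_v}(y_i/y)$ also span $\mathcal R_{\Gamma_v}$.

Now $\partial\log y/\partial\tau_{iv}=\beta_iz_vy_i/y$, and therefore
\[
 \frac{\partial\kappa_\alpha(y)}{\partial\tau_{iv}}=
 \begin{cases}\beta_i\,[\alpha\setminus v](y_i/y),&v\in\alpha,\\ 0,&v\notin\alpha.\end{cases}
\]
Group the rows of the Jacobian by the sets $Z^v$, and group the columns $\tau_{iv}$ by $v$. The resulting matrix is block triangular. For $\alpha\in Z^v$, the sets $\alpha\setminus v$ are distinct members of $\Gamma_v$, so each diagonal block has full row rank. Thus $\Phi$ is a submersion on $\Omega\times B$. Its zero set there is empty or a manifold of dimension
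\[
 \dim\Omega+(m-1)-m=\dim\Omega-1 .
\]
The projection of this set to $\Omega$ is null.

\emph{Case 2: $Z$ is a star.}
We use Lemma~\ref{lem:star}, with $|\Gamma|=m+1$. The $H_i$ do not depend on $\bm\tau$. The $a_i$ do not depend on $\tau_{1u},\dots,\tau_{mu}$, and $\lambda_i$ equals $\tau_{iu}$ plus a constant.

Suppose that all $H_i$ vanish. For almost every $\bm\tau$, the $a_i$ are linearly independent by Lemma~\ref{lem:span}, and the $\lambda_i$ are distinct. Then \eqref{eq:star} has no solution with $\bm\beta\in B$.

Suppose instead that $H_j\ne0$. The element $a_jH_j$ is nonzero and has constant term zero, so it is linearly independent of $a_j$. Apply Lemma~\ref{lem:span} for each fixed $\tau_j$. For almost every choice of the parameters other than the $\tau_{iu}$, the elements $a_1,\dots,a_m,a_jH_j$ form a basis of $\mathcal R_\Gamma$. Fix such a choice, and expand
\[
 a_iH_i=\sum_lQ_{li}a_l+\psi_i\,a_jH_j,\qquad \psi_j=1 .
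\]
Then \eqref{eq:star} becomes
\[
 \bm\psi^T\bm\beta=0,\qquad \lambda_l=\lambda-\frac{(Q\bm\beta)_l}{\beta_l}\quad(l\in[m]).
\]
The set $\{\bm\beta\in B\mid\bm\psi^T\bm\beta=0\}$ is empty or a manifold of dimension $m-2$. A solution therefore forces $(\lambda_1,\dots,\lambda_m)$ into a smooth image of a manifold of dimension $m-1$. This image is null in $\R^m$, and Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Put $y_i=M(p_i)=e^{\tau_i\cdot z}M(p_i^0)$. For each $I\subset[m]$ with $|I|\ge2$ and each admissible $Z$ with $|Z|=|I|$, apply Proposition~\ref{prop:core} to $(y_i)_{i\in I}$. Discard the union of these finitely many null sets. By Lemma~\ref{lem:cumulant}(d), every remaining $\bm\tau$ has the following property, for admissible $Z$ and $\sum_i\beta_i=1$:
\begin{equation}\label{eq:algebraic}
 2\le\|\bm\beta\|_0\le|Z|\quad\Longrightarrow\quad\kappa_Z(M(p_{\bm\beta}))\ne0 .
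\end{equation}
If $c(p_{\bm\beta})\ge\|\bm\beta\|_0\ge2$, then $Z=Z(\K(p_{\bm\beta}))$ contradicts \eqref{eq:algebraic}, by Lemma~\ref{lem:cumulant}(b).
\end{proof}

We record one more consequence of Lemma~\ref{lem:span} for later use.

\begin{lemma}\label{lem:vertex}
For almost every $\bm\tau$, every $i$ and every admissible $Z$, the map $\bm\beta\mapsto\kappa_Z(M(p_{\bm\beta}))$ on the hyperplane $\sum_j\beta_j=1$ has derivative of rank $\min\{m-1,|Z|\}$ at $\bm e_i$.
\end{lemma}

\begin{proof}
The derivative in the direction $\bm e_j-\bm e_i$ is $\pi_Z(y_j/y_i-1)=\pi_Z(y_j/y_i)$. Fix $\tau_i$, and apply Lemma~\ref{lem:span} to $w_j=M(p_j^0)/y_i$ for $j\ne i$.
\end{proof}

\section{Proofs for Section~\ref{sec:recovery}}\label{app:recovery}

\subsection{Proof of Corollary~\ref{cor:recovery}}

\begin{proof}
The map $\bm r\mapsto\Theta^T\bm r$ is onto $\R^m$ and preserves the sum of the entries. So $\mathcal U=\mathcal M$, and the first claim follows from \eqref{eq:count}.

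Now let $c(p_i)\ge m$ for all $i$. If $\sum_i\gamma_ip_i=0$, integration gives $\sum_i\gamma_i=0$. Every vector $\bm e_1+\lambda\bm\gamma$ then represents $p_1$, so \eqref{eq:count} forces $\bm\gamma=0$. Thus the $p_i$ are linearly independent, and the $U_\ell$ span the same $m$-dimensional space.

In any representation by $m$ components, the span of the $p_i'$ contains this space and hence equals it. So the $p_i'$ are $m$ distinct members of $\mathcal M$. By the first claim they are a permutation of the $p_i$. Linear independence then determines $\Theta'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Take $h_k=N_k-1$. Subtract constants from the $f_{ka}$ so that the uniform distribution has $M=1$. Put $Z_j=Z(\K_j)$ and $Y_j=\{y\in\mathcal R_1\mid\kappa_{Z_j}(y)=0\}$. By Lemma~\ref{lem:cumulant}(c), $Y_j$ represents the signed tables that satisfy $\K_j$. Its coordinates are the first-order cumulants and the mixed cumulants outside $Z_j$.

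By Lemma~\ref{lem:cumulant}(a) and Fubini's theorem, our statements for almost every $\bm\tau$ hold for almost every point of $\prod_jY_j$. In particular, if $m\le N$, then the components are linearly independent almost everywhere. Also, almost every $\Theta$ has full column rank.

\medskip\noindent\emph{Sufficiency.}
Both (a) and (b) give $m\le|Z_i|+1\le N$. As in the preceding proof, competing components are $m$ distinct members of $\mathcal M$. It is enough to show that, almost everywhere, each $p_{\bm\beta}\in\mathcal M$ satisfying $\K_i$ is a component.

Under (a), this is Theorem~\ref{thm:count}. Under (b), $Z_i$ is a star with $u=(s,1)$ and $|\Gamma|=m$. Since $Z_i\subset Z_j$ for all $j$, every $H_j$ in Lemma~\ref{lem:star} vanishes. Almost everywhere the $a_j$ are linearly independent and the $\lambda_j$ are distinct. Then \eqref{eq:star} gives $\beta_j(\lambda_j-\lambda)=0$ for all $j$, so $\|\bm\beta\|_0=1$.

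\medskip\noindent\emph{Replacing a component.}
For necessity, assume that (a) and (b) both fail for $i=1$, and write $Z=Z_1$. Suppose that $q=p_{\bm\beta}\in\mathcal P$ satisfies $\K_1$, that $q\ne p_1$, and that $\beta_1>0$. Then
\begin{equation}\label{eq:replace}
 U_\ell=\frac{\theta_{\ell1}}{\beta_1}\,q+\sum_{j\ge2}\Bigl(\theta_{\ell j}-\frac{\theta_{\ell1}\beta_j}{\beta_1}\Bigr)p_j .
\end{equation}
The weights sum to one. When they are positive, this is a second representation that is not a permutation of the first.

\medskip\noindent\emph{The case $|Z|\le m-2$.}
If $m>N$, the components satisfy a linear relation, and its coefficients sum to zero. Adding small multiples of this relation to a row of $\Theta$ gives infinitely many representations.

If $m\le N$, apply Lemma~\ref{lem:vertex}. Almost everywhere, the $\bm\beta$ near $\bm e_1$ for which $p_{\bm\beta}$ satisfies $\K_1$ form a manifold of dimension $m-1-|Z|\ge1$. Take such a $\bm\beta\ne\bm e_1$ close enough to $\bm e_1$. Then $p_{\bm\beta}$ is positive and differs from $p_1$, and the weights in \eqref{eq:replace} are positive. So almost no parameter is identifiable.

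\medskip\noindent\emph{The case $|Z|=m-1$.}
We construct an extra solution that survives perturbation.

\emph{Step 1: equations for $Y_1$.}
We use equations of the form given in \cite{PS}. Split each $\alpha\in Z$ repeatedly along statements of $\K_1$, until it is partitioned into $l(\alpha)\ge2$ nonempty parts, none of which lies in $Z$. Put
\[
 G_\alpha(y)=[\alpha]y-\prod_{\text{parts }\gamma}[\gamma]y,\qquad G=(G_\alpha)_{\alpha\in Z}.
\]
The map $G$ vanishes on $Y_1$. Each of the sets $Y_1$ and $\{y\in\mathcal R_1\mid G(y)=0\}$ has exactly one point with prescribed coefficients at the nonempty monomials outside $Z$. For $Y_1$, this holds because $\kappa_\alpha(y)-[\alpha]y$ depends only on the coefficients at proper subsets of $\alpha$. So the two sets are equal.

For $Z'\subset Z$, a \emph{regular solution for $Z'$} consists of a set $I\subset[m]$ with $1\in I$ and $|I|=|Z'|+1$, elements $y_j\in Y_j$ for $j\in I$, and weights $(\beta_j)_{j\in I}$ with sum one and $0<\beta_1<1$. We require that $G_\alpha(\sum_j\beta_jy_j)=0$ for $\alpha\in Z'$, and that these equations have invertible Jacobian on the hyperplane of weights.

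\emph{Step 2: a regular solution for some $Z'\subset Z$.}
Suppose first that $\alpha\in Z\setminus Z_j$ for some $j$, and write $l=l(\alpha)$. Take $Z'=\{\alpha\}$, $y_1=1$ and
\[
 y_j=\exp\Bigl(\sum_{v\in\alpha}z_v+(2^{1-l}-1)z^\alpha\Bigr)\in Y_j .
\]
Then $G_\alpha((1-b)y_1+by_j)=2^{1-l}b-b^l$, which has a simple zero at $b=1/2$.

Otherwise $Z\subset Z_j$ for all $j$. View the two-element members of $Z$ as the edges of a graph on $V$. Each statement of $\K_1$ contributes a complete bipartite graph. If one vertex $u$ lay on all edges, each statement would have a side whose only variable is $u$, and (b) would hold. So the graph contains two disjoint edges $uv,u'v'$ or a triangle $uvw$.

Let $Z'$ consist of these edges. Take equal weights and $y_j=e^{\tau_j\cdot z}$; such elements lie in every model. The nonzero columns of $(\tau_{jv})$ are
\begin{align*}
 &\tau_{\cdot u}=(1,-1,0),\quad\tau_{\cdot v}=(1,1,-2),\quad\tau_{\cdot u'}=(0,1,-1),\quad\tau_{\cdot v'}=(-2,1,1)
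 &&\text{(two edges)},\\
 &\tau_{\cdot u}=(1,1,-1,-1),\quad\tau_{\cdot v}=(1,-1,1,-1),\quad\tau_{\cdot w}=(1,-1,-1,1)
 &&\text{(triangle)}.
\end{align*}
For an edge $uv$ we have $G_{uv}=\sum_j\beta_j\tau_{ju}\tau_{jv}-(\sum_j\beta_j\tau_{ju})(\sum_j\beta_j\tau_{jv})$. At equal weights this vanishes and has gradient $(\tau_{ju}\tau_{jv})_j$. In both cases these gradients are linearly independent, and each has sum zero. So the solution is regular.

\emph{Step 3: extension to $Z$.}
Match the indices outside $I$ with the monomials $\alpha\in Z\setminus Z'$. For $\varepsilon\ne0$, give the index matched with $\alpha$ the element $y_\alpha=\exp(\varepsilon^{-1}\sum_{v\in\alpha}z_v)$, which lies in every model. Consider
\[
 y=\sum_{j\in I}\beta_jy_j+\sum_{\alpha\in Z\setminus Z'}\zeta_\alpha\,\varepsilon^{|\alpha|}(y_\alpha-y_1),\qquad \sum_{j\in I}\beta_j=1 .
\]
Since $\varepsilon^{|\alpha|}y_\alpha=\prod_{v\in\alpha}(\varepsilon+z_v)$, this expression is polynomial in $\varepsilon$. At $\varepsilon=0$ it equals $\sum_j\beta_jy_j+\sum_\alpha\zeta_\alpha z^\alpha$. There, $\zeta_\alpha$ enters $G_\alpha$ additively and enters no other equation. So at $\varepsilon=0$ the system $G(y)=0$ has a solution $(\bm\beta,\bm\zeta)$ that extends the one from Step~2, and its Jacobian is block triangular and invertible.

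The implicit function theorem gives such a solution for small $\varepsilon\ne0$. For these $\varepsilon$, the pair $(\bm\beta,\bm\zeta)$ is an affine coordinate system on the hyperplane of all $m$ weights. The weight of $y_1$ stays in $(0,1)$. We thus have a regular solution for $Z$.

\emph{Step 4: positivity.}
For $\rho>0$, the automorphism $z_v\mapsto\rho z_v$ preserves each $Y_j$ and multiplies $G_\alpha$ by $\rho^{|\alpha|}$. It therefore preserves regular solutions. For small $\rho$ it moves all the $y_j$ and their combination close to $1$, so they all represent positive tables.

By the implicit function theorem, a positive solution with $0<\beta_1<1$ persists on an open set of component tuples. Almost all of these tuples are linearly independent, and then $p_{\bm\beta}\ne p_1$. For each of them, the weights in \eqref{eq:replace} are positive on a nonempty open set of matrices $\Theta$, as one sees by making the first column small. The non-identifiable parameters therefore have positive measure.
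\end{proof}

\subsection{Proof of Theorem~\ref{thm:location}}

\begin{proof}
It suffices to treat one pair $(s,t)$. The exceptional locations form a countable union of closed sets. To see this, bound $\|\bm\beta\|_1$ above and two of the $|\beta_i|$ away from zero, and use the continuity of translation in $L_1$. So Fubini's theorem applies.

Let $\phi_i$ be the characteristic function of the $(s,t)$-marginal of $p_i^0$. Choose $\eta\ne0$ and rationally independent $\omega_1,\dots,\omega_{m+1}$, all so small that $\phi_i(\omega_l,0)$ and $\phi_i(\omega_l,\eta)$ are nonzero for all $i,l$. Put
\[
 \rho_{il}=e^{\mathrm i\eta\xi_{it}}\frac{\phi_i(\omega_l,\eta)}{\phi_i(\omega_l,0)} .
\]
For almost every $(\xi_{it})_i$, the numbers $\rho_{1l},\dots,\rho_{ml}$ are distinct for each $l$. Fix such a choice.

Suppose that $p_{\bm\beta}$ is independent on $(s,t)$, and let $\lambda$ be the Fourier transform of its $t$th marginal at $\eta$. With $E_{il}=e^{\mathrm i\omega_l\xi_{is}}$, independence gives
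\begin{equation}\label{eq:fourier}
 \sum_i\beta_i\,\phi_i(\omega_l,0)(\rho_{il}-\lambda)\,E_{il}=0,\qquad l\in[m+1].
\end{equation}
Regard $E\in\mathbb C^{m\times(m+1)}$ as a free variable. The complex pairs $(\bm\beta,\lambda)$ with $\sum_i\beta_i=1$ and $\|\bm\beta\|_0\ge2$ form a quasi-affine variety of dimension $m$. For each such pair, \eqref{eq:fourier} imposes one nontrivial linear equation on each column of $E$, because $\lambda$ equals at most one of $\rho_{1l},\dots,\rho_{ml}$. The solutions $(E,\bm\beta,\lambda)$ thus have dimension at most
\[
 m+m(m+1)-(m+1)<m(m+1).
\]
Hence some nonzero polynomial $P$ vanishes at every $E$ that admits a solution.

Now substitute $E_{il}=e^{\mathrm i\omega_l\xi_{is}}$. By rational independence, distinct monomials of $P$ become exponentials with distinct frequency vectors. So $P(E)$ is a nonzero real-analytic function of $(\xi_{is})_i$, and its zero set is null. This proves the first claim. That claim implies \eqref{eq:count}, which is all that the proof of Corollary~\ref{cor:recovery} uses.
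\end{proof}

\section{Proof for Section~\ref{sec:estimation}}\label{app:estimation}

\begin{proof}[Proof of Theorem~\ref{thm:estimation}]
Take $\bm\tau$ for which \eqref{eq:algebraic} and the conclusion of Lemma~\ref{lem:vertex} hold. For an admissible $Z$ of size $m$, put $F_Z(\bm r)=\kappa_Z(M(\bm r^T\bm U))$. By \eqref{eq:algebraic}, every zero of $F_Z$ in $\Delta_{\bar r}$ is one of the $\bm r_i$. By Lemma~\ref{lem:vertex}, the derivative at such a zero is injective along the hyperplane $\bm 1^T\bm r=1$. Near that zero, $\|F_Z(\bm r)\|_2$ is therefore at least a positive multiple of $\|\bm r-\bm r_i\|_1$. Away from the zeros it is bounded below, by compactness. Since $\Delta_{\bar r}$ is bounded and there are finitely many $Z$, we obtain \eqref{eq:growth}.

Parts (b) and (d) of Lemma~\ref{lem:cumulant} give $D(\bm r_i)=0$. The true vectors are feasible for the estimator, because for $i\ne j$,
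\[
 2=\|\Theta^T(\bm r_i-\bm r_j)\|_1\le\|\bm r_i-\bm r_j\|_1 .
\]
Let $\varepsilon=\sup_{\Delta_{\bar r}}|\widehat D-D|$. Then $\widehat D(\widehat{\bm r}_i)\le\varepsilon$, and so $D(\widehat{\bm r}_i)\le2\varepsilon$. By \eqref{eq:growth}, each $\widehat{\bm r}_i$ is within $2\varepsilon/\gamma$ of a true vector. If $2\varepsilon/\gamma<1$, the separation constraint forces these true vectors to be distinct, which gives the relabeling. Matrix inversion is Lipschitz near $\Theta^{-1}$, so $\|\widehat\Theta-\Theta\|_F=O(\varepsilon)$ for small $\varepsilon$.

Finally, $F_Z(\bm r)$ is a polynomial in $\bm r$ and in finitely many expectations of bounded functions. It is Lipschitz in these expectations over their bounded range, uniformly on $\Delta_{\bar r}$. Hoeffding's inequality and a union bound give $\varepsilon\le C'\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$. Taking $C$ large enough completes the proof.
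\end{proof}

\end{document}
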